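# The Optimal Sample Size for Label-Oblivious Probit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity sampling for probit regression chooses its rows without looking at the labels. We determine how many labels any such method needs in the worst case to find a $(1+\epsilon)$-approximate minimizer of the probit loss on $\mu$-complex data in dimension $d$. For a given bound $\mu\ge2$, all $d\ge3$ and all $\epsilon$ below an absolute constant, the answer is
$$\Theta\Big(\frac{\mu d}{\epsilon}\min\Big\{d,\frac1\epsilon\Big\}\Big),$$
with no logarithmic factors. The usual mixture of leverage scores and uniform sampling attains it when a small ridge term is added. If later queries may depend on earlier labels, the answer in the same range is $\Theta(\mu d/\epsilon)$.

## 1 Probit Regression

**Situation:** The input is a matrix $X\in\mathbb R^{n\times d}$ of rank $d$ with rows $x_i^T$, weights $w_i>0$ with sum $\mathcal W$, and labels $y_i\in\{-1,1\}$. No distribution is assumed for the labels. We write $z_i=-y_ix_i^T$, $t_\pm=\max\{\pm t,0\}$ and $\|\beta\|_X^2=\sum_iw_i(x_i^T\beta)^2$.

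**Likelihood:** With $g(t)=-\log\Phi(-t)$, the negative log-likelihood and its optimal value are
$$f(\beta)=\sum_{i=1}^nw_i\,g(z_i\beta),\qquad f^*=\inf_\beta f(\beta).$$

**Complexity:** As in [Notes], which adapts a notion from [Munteanu et al., 2018], the data are *$\mu$-complex* for some $\mu\geq1$ if
$$\sum_iw_i(z_i\beta)_-^2\le\mu\sum_iw_i(z_i\beta)_+^2\qquad\text{for all }\beta\in\mathbb R^d.$$

**Sampling:** Let $\ell_i=\sup_{v\ne0}w_i(x_i^Tv)^2/\|v\|_X^2$ be the leverage scores, which sum to $d$. The sensitivity bound in Lemma 7 of [Notes] leads to the sampling probabilities
$$p_i^{\rm lev}=\frac{\ell_i+w_i/\mathcal W}{d+1}.$$
A sample of size $\tilde O(\mu d^2/\epsilon^2)$ from essentially this distribution is a coreset, so it yields a $(1+\epsilon)$-approximate minimizer [Munteanu et al., 2022]. For the logistic loss and for the loss $t_+^2$, the size $\tilde O(\mu d/\epsilon^2)$ is reached in [Munteanu and Omlor, 2024].

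**Question:** The probabilities $p_i^{\rm lev}$ do not depend on $y$, so only the sampled labels have to be read. This advantage was pointed out for a related sampler in [Mai et al., 2021]. How small can a label-oblivious sample be if it only has to produce a good estimate?

For least squares, $\Theta(d/\epsilon)$ labels are necessary and sufficient, with or without adaptivity [Chen and Price, 2019]. The rate $1/\epsilon$ persists under convex constraints [Gajjar et al., 2026]. Since $g$ is smooth and grows quadratically, one might expect $\mu d/\epsilon$ for probit regression. We show that this is the right order for adaptive methods, and that oblivious methods lose a further factor of order $\min\{d,1/\epsilon\}$.

The closest lower bounds known to us are $\tilde\Omega(\mu)$ for mergeable probit coresets [Woodruff and Yasuda, 2023], and $\tilde\Omega(d/\epsilon^2)$ and $\tilde\Omega(\mu d)$ bits for evaluating the logistic loss [Dexter et al., 2024]. They concern summaries that must answer later queries, and they do not bound the number of labels needed to fit one data set.

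We begin with two lemmas on the loss.

**Lemma 1.** *We have $0<g''<1$. The function $h=\sqrt g$ is convex with $0<h'\le1/\sqrt2$. For all $t$,*
$$t_+\le\sqrt{2g(t)}\le t_++\sqrt2,\qquad\text{and hence}\qquad g(t)\le2+t^2.$$

*Proof.* Let $N$ be standard normal. Then $g'(t)=\phi(t)/\Phi(-t)=\mathbb E[N\mid N>t]$, so $e(t)=g'(t)-t$ is positive. Differentiation and integration by parts give
$$g''=g'e,\qquad\operatorname{Var}(N\mid N>t)=1-g''(t).$$
Thus $0<g''<1$ and $e$ is decreasing. Since $\mathbb E(N-t)_+=\int_t^\infty\Phi(-s)\,ds=e(t)\Phi(-t)$, we get
$$\mathbb E(N-t)_+^2=2\int_t^\infty e(s)\Phi(-s)\,ds\le2e(t)^2\Phi(-t).$$
This says that $1-g''\le e^2$. These inequalities for Mills' ratio go back to [Sampford, 1953].

The functions $2g-g'/e$ and $2g-(g')^2$ both tend to $0$ at $-\infty$. Their derivatives are $g'\cdot(1-(1-g'')/e^2)$ and $2g'(1-g'')$, which are nonnegative. So both functions are nonnegative. The first gives $2gg''\ge(g')^2$, that is, $h''\ge0$. The second gives $h'\le1/\sqrt2$.

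The upper bound on $\sqrt{2g}$ now follows from $g(0)=\log2<1$. The lower bound follows from $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. □

The next lemma is a variant of the estimates in Lemmas 5 and 6 of [Notes].

**Lemma 2.** *Let $\bar f(\beta)=2\mathcal W+\|\beta\|_X^2$. On $\mu$-complex data,*
$$\|\beta\|_X^2\le4\mu f(\beta)\qquad\text{and}\qquad\bar f(\beta)\le24\mu f(\beta).$$
*In particular, $f$ has a minimizer $\beta^*$.*

*Proof.* By Lemma 1, $\|\beta\|_X^2\le(1+\mu)\sum_iw_i(z_i\beta)_+^2\le4\mu f(\beta)$. Since $g(-1)>1/6$, we have $1\le6g(t)+t^2$ for all $t$. Summing over the rows gives $\mathcal W\le6f(\beta)+\|\beta\|_X^2\le10\mu f(\beta)$. □

## 2 Label Queries

**Definition 1.** *An* estimator with $m$ labels *is a randomized algorithm that receives $X,w,\mu,\epsilon$, reads at most $m$ entries of $y$, and returns a vector $\hat\beta$. For every $y$ that makes the data $\mu$-complex, it must satisfy $f(\hat\beta)\le(1+\epsilon)f^*$ with probability at least $2/3$. It is* oblivious *if it chooses all indices before reading any label.*

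*Let $m_{\rm ad}(\mu,d,\epsilon)$ be the least $m$ for which an estimator exists for all $n$, $X$ and $w$. Define $m_{\rm obl}(\mu,d,\epsilon)$ in the same way for oblivious estimators.*

There is no limit on running time, and the indices need not be drawn independently.

**Theorem 1.** *There is an absolute constant $\epsilon_*>0$ such that for all $\mu\ge2$, $d\ge3$ and $0<\epsilon\le\epsilon_*$,*
$$m_{\rm obl}(\mu,d,\epsilon)=\Theta\Big(\min\Big\{\frac{\mu d^2}{\epsilon},\frac{\mu d}{\epsilon^2}\Big\}\Big),\qquad m_{\rm ad}(\mu,d,\epsilon)=\Theta\Big(\frac{\mu d}{\epsilon}\Big).$$
*The implied constants are absolute. The lower bounds hold for unit weights.*

We prove the lower bounds now and the upper bounds in Section 3.

### 2.1 Lower Bounds

The hard instance has $B\approx\min\{d,1/\epsilon\}$ blocks of rows, all of which involve the same $\Omega(d)$ parameters. One hidden block has noisy labels, and fitting it takes $\Omega(\mu d/\epsilon)$ of them. The other blocks are classified correctly at the optimum, with a margin of about $\sqrt\epsilon$. They add essentially no loss or curvature there, and $X$ does not distinguish them from the hidden block. An oblivious estimator must therefore sample every block.

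Each block uses one coordinate of its own, and the margins add about $B\epsilon\mu$ to the complexity. These two costs explain the two limits on $B$.

**Parameters:** Fix $\mu\ge2$, $d\ge3$ and $0<\gamma\le10^{-4}$. Put $K=900$ and $\nu=2\lfloor\mu\rfloor$, so that $\max\{4,\mu\}\le\nu\le2\mu$. Let $B$ be the largest power of two with
$$B\le\min\{(d-1)/2,\ \gamma^{-2}\},$$
and let $k=d-1-B\ge d/3$. Write $\beta=(b,\alpha,u)\in\mathbb R\times\mathbb R^B\times\mathbb R^k$. Let $H\in\{-1,1\}^{B\times B}$ be a Hadamard matrix, so $H^TH=BI$. The hidden information is an index $J\in[B]$ and a vector $s\in\{-1,1\}^k$.

**Cells:** A cell consists of a linear form $L(\beta)$, a mass $c>0$ and a fraction $q\in[0,1]$. It will become a group of identical rows, each labeled $-1$ with probability $q$. We use the following cells, where $j,r\in[B]$, $l\in[k]$ and $\sigma\in\{-1,1\}$.

| Type | Form $L$ | Mass $c$ | Fraction $q$ |
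|---|---|---|---|
| ballast | $b,\alpha_1,\dots,\alpha_B$ | $2K$ | $1/2$ |
| pointer | $b+\sigma(H\alpha)_r$ | $2/B$ | $1/2$ if $\sigma=-H_{rJ}$, otherwise $0$ |
| block $j$ | $L_{jl\sigma}=\alpha_j-\gamma b+\sigma u_l$ | $\nu/(2k)$ | $(1+\gamma\sigma s_l)/\nu$ if $j=J$, otherwise $1$ |

Only the fractions depend on $(J,s)$. We first study the function
$$Q(\beta)=\sum_{\rm cells}c\,\big(qL(\beta)_+^2+(1-q)L(\beta)_-^2\big),$$
which is positively homogeneous of degree two.

**Lemma 3.** *For all $\beta$ we have $Q(-\beta)\le\frac34\mu\,Q(\beta)$.*

*Proof.* Put $V=b^2+\|\alpha\|_2^2$. The ballast gives $Q(\beta)\ge KV$. With $o(t)=t|t|$ we have
$$S:=Q(\beta)+Q(-\beta)=\sum_{\rm cells}cL^2,\qquad Q(\beta)-Q(-\beta)=\sum_{\rm cells}c(2q-1)\,o(L).$$
We bound the second sum in absolute value. The ballast contributes $0$, and the pointers contribute at most $2\|\alpha+be_J\|_2^2\le4V$.

In block $j$, the coefficient $2q-1$ differs by at most $\gamma$ from a number in $[-1,1]$ that depends only on $j$. These differences contribute at most $\gamma S$. For the rest we pair the cells $\sigma=\pm1$. Let $t_j=\alpha_j-\gamma b$. Since $o$ is odd and $|o(a)-o(a')|\le|a-a'|(|a|+|a'|)$,
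$$|o(t_j+u_l)+o(t_j-u_l)|\le2|t_j|\sum_\sigma|L_{jl\sigma}|\le\frac1{20}\sum_\sigma L_{jl\sigma}^2+40t_j^2.$$
Moreover, $\sum_jt_j^2\le2V$ because $B\gamma^2\le1$. Altogether,
$$Q(-\beta)-Q(\beta)\le\Big(\gamma+\frac1{20}\Big)S+(40\nu+4)V\le\frac S{10}+82\mu V\le\frac S{10}+\frac\mu{10}Q(\beta).$$
Rearranging gives $Q(-\beta)\le\frac{11+\mu}9Q(\beta)$, and $\frac{11+\mu}9\le\frac34\mu$ for $\mu\ge2$. □

Next we add one probit term, which pushes $b$ away from zero. Near-minimizers then reveal most of $s$.

**Lemma 4.** *Let $F(\beta)=g(-b)+Q(\beta)$ and $F^*=\inf F$. Then $\frac12\le F^*\le1$. If $F(\beta)\le F^*+\eta$ with $\eta\le10^{-5}$, then*
$$\frac1k\,|\{l: s_lu_l\ge0\}|\le\frac{C_0\,\eta}{\gamma^2},$$
*where $C_0$ is an absolute constant.*

*Proof.* We first minimize $Q$ on the hyperplane $b=1$. Write $t=\alpha_J-\gamma$. In block $J$ we have $q\le1/2$ and
$$qL_+^2+(1-q)L_-^2=qL^2+(1-2q)L_-^2.$$
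It follows that $Q=Q_0+R$, where
$$Q_0=K+K\|\alpha\|_2^2+\|\alpha-e_J\|_2^2+(1-\gamma^2)t^2+\frac1k\|u+\gamma ts\|_2^2$$
and $R$ is a nonnegative combination of the terms
$$\big(1+H_{rJ}(H\alpha)_r\big)_-^2,\qquad(L_{Jl\sigma})_-^2,\qquad(L_{jl\sigma})_+^2\quad(j\ne J).$$
The quadratic $Q_0$ is minimized at $\beta^\circ=(1,\,ae_J,\,-\gamma t^\circ s)$, where
$$a=\frac{1+\gamma(1-\gamma^2)}{K+2-\gamma^2},\qquad t^\circ=a-\gamma\in[10^{-3},1].$$
At this point the three kinds of forms in $R$ take the values $1+a>0$, $(1\pm\gamma)t^\circ>0$ and $-\gamma\pm\gamma t^\circ\le0$. Hence $R(\beta^\circ)=0$.

Let $Q^\circ=Q(\beta^\circ)=\min Q_0$. Evaluating $Q_0$ at $\alpha=0$, $u=\gamma^2s$ shows that $Q^\circ\le K+2$. For every $\beta$ with $b=1$,
$$Q(\beta)-Q^\circ\ge(t-t^\circ)^2+\frac1k\|u+\gamma ts\|_2^2\ge\frac1{2k}\|u+\gamma t^\circ s\|_2^2\ge\frac{(\gamma t^\circ)^2}{2k}\,|\{l:s_lu_l\ge0\}|.\tag{1}$$

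Now let $b$ be arbitrary. Since $g'(0)=\sqrt{2/\pi}\in(\frac34,1)$, convexity gives $g(-b)\ge g(0)-b_+$. Therefore $F(\beta)\ge\log2-b_++Kb^2\ge\frac12$. For $b'=1/4000$, the bound $g''<1$ gives
$$F^*\le F(b'\beta^\circ)\le g(0)-\tfrac34b'+903\,b'^2\le g(0)-1.3\cdot10^{-4}<1.$$
If $F(\beta)\le F^*+\eta$, then $g(0)-b_+\le F^*+\eta$, which forces $b\ge10^{-4}$. By homogeneity,
$$b^2\big(Q(\beta/b)-Q^\circ\big)=F(\beta)-F(b\beta^\circ)\le\eta.$$
Applying (1) to $\beta/b$ proves the claim with $C_0=2\cdot10^{14}$. □

**The data set:** Let $T$ be a positive integer and let $N$ be a multiple of $2kB$. Each cell becomes $cN$ rows with $x_i^T\beta=T\,L(\beta)$. Their labels are independent and equal $-1$ with probability $q$. We add $NT^2/2$ rows with $x_i^T\beta=b$ and label $+1$. All weights are $1$. The matrix $X$ has rank $d$ and does not depend on $(J,s)$.

**Lemma 5.** *Let $0<\epsilon\le1/5$. If $N$ and $T$ are large enough, then for every $(J,s)$ the following holds with probability at least $0.99$. The data are $\mu$-complex, and every $\beta$ with $f(\beta)\le(1+\epsilon)f^*$ satisfies $F(\beta)\le F^*+4\epsilon$.*

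*Proof.* Put $\delta=\epsilon/4$, and let $\hat q$ be the fraction of labels equal to $-1$ in a cell. There are finitely many cells and pairs $(J,s)$. So for large $N$, with probability at least $0.99$, every cell satisfies $|\hat q-q|\le\delta\min\{q,1-q\}$. Assume that this happens, and define $\hat Q$ like $Q$ with $\hat q$ in place of $q$. Then $(1-\delta)Q\le\hat Q\le(1+\delta)Q$.

We have
$$\sum_i(z_i\beta)_+^2=NT^2\big(\tfrac12b_-^2+\hat Q(\beta)\big),\qquad\sum_i(z_i\beta)_-^2=NT^2\big(\tfrac12b_+^2+\hat Q(-\beta)\big).$$
By Lemma 3 and $b^2\le Q(\beta)/K$, the second sum is at most the first times
$$\frac{\frac1{2K}+\frac34(1+\delta)\mu}{1-\delta}\le\mu.$$

For the second claim, let $g_T(t)=2g(Tt)/T^2$. Then
$$\frac{2}{NT^2}f(\beta)=g(-b)+\sum_{\rm cells}c\,\big(\hat q\,g_T(L)+(1-\hat q)\,g_T(-L)\big).$$
Lemma 1 gives $t_+^2\le g_T(t)\le(1+\delta)t_+^2+4/(\delta T^2)$. Choose $T$ so large that $4\sum_{\rm cells}c/(\delta T^2)\le\delta/2$. Since $F\ge1/2$, we obtain
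$$(1-\epsilon)F\le\frac2{NT^2}f\le\big((1+\delta)^2+\delta\big)F\le(1+\epsilon)F.$$
Thus $f(\beta)\le(1+\epsilon)f^*$ implies $F(\beta)\le\frac{(1+\epsilon)^2}{1-\epsilon}F^*\le F^*+4\epsilon$. □

*Proof of the lower bounds in Theorem 1.* We finish with the hypercube method of [Assouad, 1983]. Biased coins have been used before for lower bounds in active regression, for example in [Chen and Dereziński, 2021].

Set $\gamma^2=400C_0\epsilon$. Choose $\epsilon_*$ so that $\gamma\le10^{-4}$ and $4\epsilon\le10^{-5}$. Draw $J$ and $s$ uniformly, draw the labels, and run an estimator with $m$ labels. We may assume that it reads no label twice. From its output $(\hat b,\hat\alpha,\hat u)$, guess $\hat s_l=1$ if $\hat u_l<0$ and $\hat s_l=-1$ otherwise. By Lemmas 4 and 5, the expected fraction of wrong guesses is at most
$$0.01+\tfrac13+0.01<\tfrac38.\tag{2}$$

Let $P_{J,s}$ be the law of the estimator's random choices and the labels it reads. Let $n_l$ count its queries to the two cells $L_{Jl\sigma}$, and let $s^l$ be $s$ with entry $l$ flipped. The flip changes the label distribution only in these two cells.

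For two different values $q,q'\in\{(1\pm\gamma)/\nu\}$, the Kullback–Leibler divergence between the corresponding coins is at most
$$\frac{(q-q')^2}{q'(1-q')}\le\frac{16\gamma^2}{\nu}.$$
The chain rule, which also holds for adaptive queries, and Pinsker's inequality give
$$d_{\rm TV}(P_{J,s},P_{J,s^l})\le\sqrt{8\gamma^2\,\mathbb E_{J,s}[n_l]/\nu}.$$
The error probabilities of $\hat s_l$ under these two laws sum to at least $1-d_{\rm TV}$.

Let $\bar m=\mathbb E\sum_ln_l$ be the expected number of queries to the hidden block. Averaging over $J,s,l$ and using Jensen's inequality, we find that the expected fraction of wrong guesses is at least
$$\frac12\Big(1-\sqrt{\frac{8\gamma^2\bar m}{\nu k}}\Big).$$
Together with (2), this yields
$$\bar m\ge\frac{\nu k}{128\gamma^2}=\Omega\Big(\frac{\mu d}\epsilon\Big).$$
Every estimator has $m\ge\bar m$. For an oblivious estimator the queried set is independent of $J$, so $\bar m\le m/B$. Since $B=\Omega(\min\{d,1/\epsilon\})$, both lower bounds follow. □

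**Corollary 1.** *Let $\mu\ge2$, $d\ge3$ and $0<\epsilon\le\epsilon_*/3$. Suppose a method selects at most $m$ rows without using $y$ and then reads only their labels. If it outputs a $(1\pm\epsilon)$-coreset with probability at least $2/3$ on all $\mu$-complex inputs, then $m=\Omega(\frac{\mu d}\epsilon\min\{d,\frac1\epsilon\})$.*

*Proof.* The loss of such a coreset lies between $(1-\epsilon)f$ and $(1+\epsilon)f$ everywhere. Its minimizer therefore has $f(\hat\beta)\le(1+3\epsilon)f^*$, so the method yields an oblivious estimator for accuracy $3\epsilon$. □

## 3 Sensitivity Sampling

Throughout this section the data are $\mu$-complex, with any $\mu\ge1$ and $d\ge1$, and $0<\epsilon\le1$. Besides $p^{\rm lev}$, we use a distribution that depends on a pilot estimate. Pilot estimates are a familiar tool in asymptotic subsampling theory, see [Wang et al., 2018].

**Definition 2.** *For $\beta'\in\mathbb R^d$, let*
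$$p_i^{\beta'}=\frac12\,p_i^{\rm lev}+\frac{w_i\big(2+(x_i^T\beta')^2\big)}{2\bar f(\beta')}.$$

Given $\beta'$, this distribution can be computed without labels. Both distributions satisfy
$$p_i\ge\frac{\ell_i+w_i/\mathcal W}{4d}.\tag{3}$$

> **Algorithm 1: One sampling round**
>
> **Input:** $X,w,\mu,\epsilon$, a sample size $m$, and a distribution $p$ satisfying (3)
>
> **Output:** An estimate $\hat\beta$
>
> 1. Draw $I_1,\dots,I_m$ independently from $p$ and read their labels.
> 2. Set $\Lambda=(m+1)\epsilon/(16\mu)$.
> 3. Return the minimizer $\hat\beta$ of $\ \sum_{j=1}^m\frac{w_{I_j}}{p_{I_j}}g(z_{I_j}\beta)+\Lambda\|\beta\|_X^2$.

We analyze the algorithm through leave-one-out stability [Bousquet and Elisseeff, 2002], so no bound on a VC dimension is needed. Draw one more index $I_0$ from $p$, and define
$$r_j(\beta)=\sqrt{w_{I_j}/p_{I_j}}\;h(z_{I_j}\beta),\qquad G(\beta)=\sum_{j=0}^mr_j(\beta)^2+\Lambda\|\beta\|_X^2.$$
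Let $\tilde\beta$ minimize $G$ and let $\tilde\beta_j$ minimize $G-r_j^2$. These minimizers are unique, and $\tilde\beta_0=\hat\beta$. Put
$$\rho_j=r_j(\tilde\beta)>0,\qquad\theta=\frac{4d}\Lambda=\frac{64\mu d}{\epsilon(m+1)}.$$

Part (c) of the next lemma interpolates between two known arguments. For $M=0$ it is the stability bound for smooth nonnegative losses, as in [Srebro et al., 2010]. For $M=\max_j\rho_j$ it is a trace bound of the kind used for exp-concave losses in [Koren and Levy, 2015]. The adaptive algorithm needs the values in between.

**Lemma 6.** *Let $\theta\le1$. For every outcome of the sampling, the following hold.*

*(a) $\sum_j(r_j(\beta)-\rho_j)^2\le G(\beta)-G(\tilde\beta)$ for all $\beta$.*

*(b) $|r_i(\tilde\beta_j)-\rho_i|\le\theta\rho_j$ for all $i,j\in\{0,\dots,m\}$.*

*(c) For every $M\ge0$,*
$$\sum_j\big(r_j(\tilde\beta_j)^2-\rho_j^2\big)\le6dM^2+3\theta\sum_{j:\rho_j>M}\rho_j^2.$$

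*Proof.* Let $a_i=\nabla r_i(\tilde\beta)$ and
$$D_i(v)=r_i(\tilde\beta+v)^2-\rho_i^2-2\rho_ia_i^Tv.$$
By (3), $(w_{I_i}/p_{I_i})(z_{I_i}v)^2\le4d\|v\|_X^2$. Lemma 1 therefore shows that $r_i$ is convex and $\sqrt{2d}$-Lipschitz for $\|\cdot\|_X$, and that $0\le D_i(v)\le2d\|v\|_X^2$. Since $\nabla G(\tilde\beta)=0$,
$$G(\tilde\beta+v)-G(\tilde\beta)=\sum_iD_i(v)+\Lambda\|v\|_X^2.\tag{4}$$
Convexity gives $a_i^Tv\le r_i(\tilde\beta+v)-\rho_i$. Hence $D_i(v)\ge(r_i(\tilde\beta+v)-\rho_i)^2$, which proves (a).

Let $v_j=\tilde\beta_j-\tilde\beta$ and $c_j=2\rho_ja_j^Tv_j$. The $j$-th term on the left of (c) is $\Delta_j=c_j+D_j(v_j)$. Optimality of $\tilde\beta_j$ gives $G(\tilde\beta_j)-G(\tilde\beta)\le\Delta_j$. By (4), this means
$$\sum_{i\ne j}D_i(v_j)+\Lambda\|v_j\|_X^2\le c_j.$$
Since $D_j(v_j)\le\frac12\Lambda\|v_j\|_X^2$, it follows that
$$\sum_iD_i(v_j)\le c_j\qquad\text{and}\qquad\Delta_j\le\tfrac32c_j.\tag{5}$$
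Furthermore, $\Lambda\|v_j\|_X^2\le c_j\le2\rho_j\sqrt{2d}\,\|v_j\|_X$, so
$$\sqrt{2d}\,\|v_j\|_X\le\theta\rho_j.\tag{6}$$
This proves (b). It also gives $\Delta_j\le3\theta\rho_j^2$, which handles the terms with $\rho_j>M$ in (c).

It remains to treat $U=\{j:\rho_j\le M\}$, and we may assume $M>0$. Fix $i,j\in U$ and put $\omega=a_i^Tv_j$. By (6), $|\omega|\le M$. Since $r_i$ is convex and nonnegative,
$$D_i(v_j)\ge(\rho_i+\omega)_+^2-\rho_i^2-2\rho_i\omega\ge\min\{\omega^2,\rho_i|\omega|\}\ge\frac{\rho_i^2\omega^2}{M^2}.$$
The middle inequality follows by considering $\omega\ge-\rho_i$ and $\omega<-\rho_i$ separately.

Let $A=\sum_{i\in U}\rho_i^2a_ia_i^T$ and $\tau_j=\rho_j^2a_j^TA^\dagger a_j$, so that $\sum_{j\in U}\tau_j=\operatorname{rank}A\le d$. Summing the last display over $i\in U$ and using (5) gives $v_j^TAv_j\le M^2c_j$. As $a_j$ lies in the range of $A$, the Cauchy–Schwarz inequality yields
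$$c_j^2\le4\tau_j\,v_j^TAv_j\le4\tau_jM^2c_j.$$
Thus $\Delta_j\le6M^2\tau_j$ for $j\in U$. Summing over $U$ completes the proof. □

We now take expectations. The index $I_j$ is independent of $\tilde\beta_j$, and $\tilde\beta_j$ has the same law as $\hat\beta$. Hence $\mathbb E\,r_j(\tilde\beta_j)^2=\mathbb Ef(\hat\beta)$. If $\theta\le1$, then for any threshold $M$, even one that depends on the sample,
$$(m+1)\,\mathbb Ef(\hat\beta)\le\mathbb E\Big[G(\tilde\beta)+6dM^2+3\theta\sum_{j:\rho_j>M}\rho_j^2\Big].\tag{7}$$
By Lemma 2 and the choice of $\Lambda$, every fixed $\beta$ satisfies
$$\mathbb E\,G(\tilde\beta)\le\mathbb E\,G(\beta)\le(m+1)(1+\epsilon/4)f(\beta).\tag{8}$$

**Theorem 2.** *With $p=p^{\rm lev}$ and $m\ge10^4\,\frac{\mu d}\epsilon\min\{d,\frac1\epsilon\}$, Algorithm 1 satisfies $\mathbb Ef(\hat\beta)\le(1+\epsilon)f^*$.*

*Proof.* Suppose first that $d\ge1/\epsilon$. Then $\theta\le\epsilon/100$. Take $M=0$ in (7), and use $\sum_j\rho_j^2\le G(\tilde\beta)$ and (8) at $\beta^*$. This gives
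$$\mathbb Ef(\hat\beta)\le(1+3\theta)(1+\epsilon/4)f^*\le(1+\epsilon)f^*.$$

Now suppose that $d<1/\epsilon$. Then $\theta\le1/100$. Take $M=\max_j\rho_j$, and let the maximum be attained at $i$. Lemma 6(b) with $j=0$ gives $M\le r_i(\hat\beta)+\theta M$, so $M\le2r_i(\hat\beta)$. By (3) and Lemmas 1 and 2,
$$r_i(\hat\beta)^2\le4d\,\bar f(\hat\beta)\le96\mu d\,f(\hat\beta).$$
Hence $6dM^2\le2304\mu d^2f(\hat\beta)\le\frac\epsilon4(m+1)f(\hat\beta)$. From (7) and (8) we obtain
$$\mathbb Ef(\hat\beta)\le\frac{1+\epsilon/4}{1-\epsilon/4}\,f^*\le(1+\epsilon)f^*.\qquad\square$$

**Lemma 7.** *Let $\epsilon\le\epsilon'\le1$, and let $\beta'$ be a random vector with $\mathbb Ef(\beta')\le(1+\epsilon')f^*$. Run Algorithm 1 with fresh samples from $p^{\beta'}$ and $m\ge10^4\mu d\,\epsilon'/\epsilon^2$. Then $\mathbb Ef(\hat\beta)\le(1+\epsilon)f^*$.*

*Proof.* The sample size ensures $12\theta\le\epsilon/(4\epsilon')<1$. Condition on $\beta'$. By Definition 2 and Lemmas 1 and 2, every $j$ satisfies
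$$r_j(\beta')^2\le2\bar f(\beta')\le48\mu f(\beta').$$
Take $M^2=192\mu f(\beta')$. If $\rho_j>M$, then $\rho_j\le2(\rho_j-r_j(\beta'))$. Lemma 6(a) therefore gives
$$\sum_{j:\rho_j>M}\rho_j^2\le4\big(G(\beta')-G(\tilde\beta)\big).$$
We insert this into (7) and apply (8) at $\beta^*$ and at $\beta'$:
$$\mathbb E[f(\hat\beta)\mid\beta']\le\Big(1+\frac\epsilon4\Big)\big((1-12\theta)f^*+12\theta f(\beta')\big)+\frac{1152\mu d}{m+1}f(\beta').$$
Averaging over $\beta'$ gives $\mathbb Ef(\hat\beta)\le\big((1+\epsilon/4)^2+\epsilon/4\big)f^*\le(1+\epsilon)f^*$. □

**Theorem 3.** *Let $\kappa=\min\{d,1/\epsilon\}$. An estimate with $\mathbb Ef(\hat\beta)\le(1+\epsilon)f^*$ can be computed from $O(\mu d/\epsilon)$ labels, read in at most $1+\lceil\log_2\log_2(2\kappa)\rceil$ rounds.*

*Proof.* Let $\xi_t=2^{2^t+t-1}$, so that $\xi_0=1$ and $\xi_{t+1}/\xi_t^2=2^{2-t}$. Let $R\geq0$ be the least index with $\xi_R\ge\kappa$. Then $R\le\lceil\log_2\log_2(2\kappa)\rceil$. Put $\epsilon_t=\epsilon\min\{\xi_t,\kappa\}\le1$.

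First apply Theorem 2 with accuracy $\epsilon_R=\epsilon\kappa$. This takes $O(\mu d/\epsilon)$ labels, because $\min\{d,1/\epsilon_R\}\le\kappa$. For $t=R-1,\dots,0$, apply Lemma 7 to improve the accuracy from $\epsilon_{t+1}$ to $\epsilon_t$. This step takes
$$O\big(\mu d\,\epsilon_{t+1}/\epsilon_t^2\big)=O\big(2^{-t}\mu d/\epsilon\big)$$
labels. The costs sum to $O(\mu d/\epsilon)$, and the final accuracy is $\epsilon_0=\epsilon$. □

*Proof of the upper bounds in Theorem 1.* Use Theorems 2 and 3 with accuracy $\epsilon/3$, and apply Markov's inequality to $f(\hat\beta)-f^*\ge0$. The estimator of Theorem 2 is oblivious. □

## 4 Notes

### 4.1 Scope

In the range of Theorem 1, no label-oblivious method improves on $p^{\rm lev}$ with a ridge term by more than a constant factor in the worst case. For $d\ge1/\epsilon$, the factor $1/\epsilon^2$ of the coreset bounds is necessary even if only a minimizer is wanted. For $d\le1/\epsilon$, the factor $\mu d^2$ is necessary at the rate $1/\epsilon$.

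The upper bounds use a known bound on $\mu$. They guarantee a good estimate, and we do not claim that the sample preserves $f$ at every $\beta$. The lower bounds use labels that do not follow a probit model. We have not optimized the constants, and the value of $\epsilon_*$ given by the proof is very small.

### 4.2 Number of Rounds

One pilot round already removes a polynomial part of the gap. Let $x=\min\{\sqrt d,\epsilon^{-1/3}\}$. Theorem 2 with accuracy $\epsilon'=\epsilon x$, followed by Lemma 7, uses
$$O\Big(\frac{\mu d}\epsilon\min\{\sqrt d,\ \epsilon^{-1/3}\}\Big)$$
labels in two rounds. We do not know whether a constant number of rounds can reach $O(\mu d/\epsilon)$.
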